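# Marginal Screening on Survival Data in Any Dimension: A Gaussian Transfer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in marginal screening is usually justified by a normal approximation, which limits the number of predictors. We show that Gaussian performance can be obtained without this approximation. Given a procedure for one observation from $N(\mu,\Sigma/n)$, we construct an explicit statistic of iid vectors that have mean $\mu$ and second-moment matrix at most $\Sigma$. With a Poisson sample size whose mean exceeds $n$, it has the same expectation as the Gaussian procedure and no larger variance, in every dimension. With a fixed proportion of extra observations and a fourth-moment bound on linear combinations, it reproduces the entire power function of any Gaussian test, up to a vanishing error that is free of the dimension.

We apply this to an accelerated failure time model with errors that are only uncorrelated with the predictors. We assume a bounded outcome, independent censoring, weak dependence of the outcome on the predictors, and centered predictors with a known correlation matrix. Gaussian tests and consistent selection rules then transfer to censored data for any number of predictors. A converse shows that the resulting noise level is optimal for uniformly small linear effects. A version for an unknown predictor distribution holds when the dependence is $o(n^{-1/4})$. Computational efficiency is not claimed.

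## Introduction

A genomic study of survival raises several questions. Is any feature associated with the outcome? How large is the strongest association? Which features are active? Huang (2017) and Huang et al. (2019) studied such questions in the accelerated failure time (AFT) model
$$T=\alpha_0+\boldsymbol U^T\boldsymbol\beta_0+\varepsilon_0, \tag{1}$$
where $T$ is a transformed survival time, $\boldsymbol U$ contains $p$ standardized predictors, and the error is only required to be uncorrelated with $\boldsymbol U$. One observes $n$ iid copies of $(X,\delta,\boldsymbol U)$, with $X=\min(T,C)$ and $\delta=1(T\le C)$.

Their adaptive resampling test (ARTS) extends the work of McKeague and Qian (2015). It uses the synthetic response of Koul et al. (1981) (henceforth KSV), which expresses the vector of marginal covariances $\mu=\mathrm{Cov}(\boldsymbol U,T)$ as a mean. For fixed $p$, inference then reduces to a non-regular problem about a Gaussian mean. Huang (2017) left the case of diverging $p$ open. Huang et al. (2023), building on Luedtke and van der Laan (2018), obtained a valid test when $\log p=o(n^{1/4})$.

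These results concern particular statistics. We address the broader question of whether what can be done in the Gaussian problem can also be done with censored data, however large $p$ is. Substituting a sample mean into a Gaussian procedure does not achieve this. Even for the maximum coordinate, the normal approximation can fail at polynomial dimensions when only finitely many moments are bounded (Zhang and Wu (2017), Kock and Preinerstorfer (2024)).

Our approach is to estimate the *power function* of the Gaussian procedure without bias, and to use that estimate as the procedure. The estimate is never more variable than the Gaussian procedure itself, and for a test it nearly lies in $[0,1]$. The hypotheses play no role in this construction, so both may be composite and non-convex. Two features of model (1) make the reduction sharp. The synthetic response keeps $\mu$ linear in the law of the data, and the weak assumption on the error admits least favorable laws that are linear in $\boldsymbol\beta_0$.

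Chapter 1 gives the transfer theorem, the screening procedure and the converse. Chapter 2 treats an unknown predictor distribution. Chapter 3 concerns the maximal association and stepwise selection, and Chapter 4 discusses competing methods and the origins of our tools. Proofs are in the supplementary materials.

## Chapter 1. Gaussian transfer for survival data

A *rule* is a possibly randomized procedure with finitely many actions. We identify it with its vector $\psi=(\psi_a)$ of action probabilities, and write $P(\psi\in A)$ for the probability that its action lies in $A$. The number of actions is never restricted.

### 1 The transferred statistic

Let $\Sigma$ be a positive semidefinite $p\times p$ matrix, let $n>0$ be real, and let $W\sim N(\mu,\Sigma/n)$. For a measurable, vector-valued $\psi$ of at most polynomial growth, put $H(\mu)=E_\mu\psi(W)$. This function is smooth on the range of $\Sigma$.

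Let $Z,Z_1,Z_2,\ldots$ be iid with
$$EZ=\mu,\qquad EZZ^T\preceq\Sigma, \tag{1.1}$$
and let $N\sim\mathrm{Poisson}(\lambda)$ be independent of them. Writing $\partial_z$ for the derivative in direction $z$, define
$$\psi^\sharp=\Big\{\prod_{i=1}^N\big(1+\lambda^{-1}\partial_{Z_i}\big)H\Big\}(0). \tag{1.2}$$
This definition does not involve the law of $Z$.

**Theorem 1.** *Suppose that (1.1) holds and $\lambda>n$.*

*(a) We have $E\psi^\sharp=H(\mu)$ and*
$$E|\psi^\sharp-H(\mu)|^2\le\frac n\lambda\,E_\mu|\psi(W)-H(\mu)|^2 .$$
*Hence, as an estimator of any function of $\mu$, $\psi^\sharp$ has mean squared error no larger than that of $\psi(W)$.*

*(b) Let $\psi$ be a rule and let $\hat a$ maximize $\psi^\sharp_a$. For every set $A$ of at most $K$ actions,*
$$P(\hat a\notin A)\le 2(K^2+1)\,P_\mu(\psi\notin A).$$

*(c) Let $0\le\psi\le1$ be a test. Suppose that $\lambda\ge(1+\epsilon)n$ for some $\epsilon>0$, and that $E(v^TZ)^4\le\kappa(v^T\Sigma v)^2$ for all $v$. Then the test $\bar\psi=\min\{1,\max(0,\psi^\sharp)\}$ satisfies*
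$$|E\bar\psi-E_\mu\psi(W)|\le c_1\lambda^{-c_2},$$
*where $c_1,c_2>0$ depend only on $\epsilon$ and $\kappa$.*

**Remark 1.** Second moments do not suffice in (c). Take $p=\Sigma=1$. Compare $Z=0$ with the law under which $Z=\sqrt{n/c}$ with probability $c/n$ and $Z=0$ otherwise. The two samples are within total variation $c\lambda/n$. For small $c$, the rejection probabilities of the Gaussian test $1(W>0)$ at the two means differ by order $\sqrt c$.

**Remark 2.** The covariance matrix cannot replace the second-moment matrix in (1.1), even at the cost of a constant factor in sample size. Under the null, let the coordinates be independent, equal to $r$ with probability $1/(1+r^2)$ and to $-1/r$ otherwise. Under the $j$th alternative, fix coordinate $j$ at $r$. All covariance matrices are at most $I$.

With $k$ observations, the uniform mixture of alternatives has chi-square divergence $\{(1+r^2)^k-1\}/p$ from the null. As $p\to\infty$, detection is therefore impossible when $k\le\log p/\{2\log(1+r^2)\}$. In contrast, $3r^{-2}\log p$ Gaussian observations suffice, and the ratio of these sample sizes is unbounded in $r$.

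### 2 Synthetic response under weak dependence

The law of $(T,\boldsymbol U)$ and the dimension $p$ may change with $n$. We use the following conditions.

- **(A1)** $T\in[0,\tau]$, and $C\ge0$ is independent of $(T,\boldsymbol U)$. The function $G(t)=P(C\ge t)$ is fixed and continuous on $[0,\tau]$, with $G(\tau)>0$.
- **(A2)** For a fixed non-degenerate law $F$ with an atom at $\tau$, every conditional law of $T$ given $\boldsymbol U=\boldsymbol u$ is within total variation $\gamma_n$ of $F$, where $\gamma_n\to0$.
- **(A3)** $E\boldsymbol U=0$ and $E\boldsymbol U\boldsymbol U^T=R$, a known correlation matrix that may be singular.

Thus $T$ is restricted to the follow-up period, and the atom represents subjects who survive it. Condition (A2) replaces the local model of Huang (2017). It allows nonlinear effects, and effects much larger than $n^{-1/2}$.

Let $m(t)=E_F[T\mid T>t]$ for $t<\tau$, with $m(\tau)=\tau$ and $m(0-)=E_FT$. Define
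$$e(X,\delta)=\frac{\delta\{X-m(X)\}}{G(X)}+\int_{[0,X]}\frac{dm}{G}. \tag{1.3}$$
Let $\sigma^2=Ee^2$, computed with $T\sim F$. This is the augmented form of inverse weighting (Robins and Rotnitzky (1992), Rubin and van der Laan (2007)). The choice $m\equiv0$ would give the KSV response, and $m(t)=t$ that of Leurgans (1987).

### 3 Screening procedure and its optimality

Let $\psi_n$ be any rule for the Gaussian screening problem
$$W\sim N(\mu,v_nR),\qquad \mu=\mathrm{Cov}(\boldsymbol U,T)=R\boldsymbol\beta_0 . \tag{1.4}$$
For a fixed $\epsilon\in(0,1)$, we transfer it in three steps.

1. From $\lceil\epsilon n/16\rceil$ subjects, compute Kaplan–Meier estimators of $F$ and $G$. Substitute them in (1.3) to obtain $\hat e$.
2. Draw $N\sim\mathrm{Poisson}(\lambda)$ with $\lambda=(1-\epsilon/8)n$. Set $Z_i=\boldsymbol U_i\hat e(X_i,\delta_i)$ for $N$ of the other subjects. If too few remain, take an arbitrary action.
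3. Form (1.2), with $H$ computed under (1.4). Report $\hat a$, or, for a test, reject with probability $\bar\psi_n$.

The procedure uses neither the true $F$ and $G$ nor any feature of the law of $\boldsymbol U$ beyond (A3).

**Theorem 2.** *Suppose that (A1)–(A3) hold and $nv_n\ge(1+\epsilon)\sigma^2$. The following hold uniformly in $p$, $R$, $\psi_n$ and the law of $(T,\boldsymbol U)$.*

*(a) For fixed $K$, uniformly over sets $A$ of at most $K$ actions,*
$$P(\hat a\notin A)\le2(K^2+1)P_\mu(\psi_n\notin A)+o(1).$$

*(b) If $\psi_n$ is a test and $E(v^T\boldsymbol U)^4\le\kappa(v^TRv)^2$ for all $v$, with $\kappa$ fixed, then*
$$E\bar\psi_n=E_\mu\psi_n(W)+o(1).$$

The constant $\sigma^2$ cannot be lowered. To state this, fix any law $P_U$ satisfying (A3), and let $P_{\boldsymbol\beta}$ be the law of $(T,\boldsymbol U)$ given by
$$\{1+\sigma^{-2}\boldsymbol\beta^T\boldsymbol u\,e(t,1)\}\,F(dt)\,P_U(d\boldsymbol u). \tag{1.5}$$
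When $|\boldsymbol\beta^T\boldsymbol U|\le\eta_n\to0$, it satisfies (1) with $\boldsymbol\beta_0=\boldsymbol\beta$, and (A2) with $\gamma_n=O(\eta_n)$; see Lemma 1.

**Theorem 3.** *Assume (A1) and (A3), with $F$ as in (A2). Let $\mathcal B_n$ be any set of vectors with $|\boldsymbol\beta^T\boldsymbol U|\le\eta_n$ a.s., where $\eta_n\to0$. Let $nv_n\le(1-\epsilon)\sigma^2$, and fix $K$. For any rules $\phi_n$ based on $n$ censored observations, even rules that use $F$, $G$ and $P_U$, there are rules $\psi_n$ for (1.4) such that*
$$P_{R\boldsymbol\beta}(\psi_n\in A)\ge P_{\boldsymbol\beta}(\phi_n\in A)-o(1),$$
*uniformly in $p$, $\boldsymbol\beta\in\mathcal B_n$ and sets $A$ of at most $K$ actions.*

**Remark 3.** Consider any problem over such a set $\mathcal B_n$ in which each $\mu$ has at most $K$ correct answers. Testing and exact selection have $K=1$. Let the model consist of the laws satisfying (A1)–(A3) with $\mu\in R\mathcal B_n$, with $\gamma_n$ large enough to include (1.5). Theorems 2 and 3 show that the sample size needed for consistency is that of the experiment $N(\mu,\sigma^2R/n)$, up to a factor arbitrarily close to one. Under the fourth-moment condition, the same is true of every attainable level and power. Theorem 3 does not apply to the smaller model with errors independent of $\boldsymbol U$.

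## Chapter 2. Unknown predictor distribution

If $R$ is unknown, a natural benchmark is uncensored normal regression on the same random predictors:
$$Y_i=E[T\mid\boldsymbol U_i]+\sigma_1\xi_i,\qquad i\le n_1=\lfloor(1-\epsilon)n\rfloor, \tag{2.1}$$
where the $\xi_i$ are iid standard normal and independent of the predictors. A rule for (2.1) may use the predictors in any way, for example to estimate $R$ or to calibrate a bootstrap.

**Theorem 4.** *Suppose that (A1) and (A2) hold with $\gamma_n=o(n^{-1/4})$, and that $\sigma_1^2\ge(1+\epsilon)\sigma^2$ is fixed. Fix $K$. Let $\psi_n$ be any rules for (2.1) that are unchanged when a constant is added to all responses. There are rules $\phi_n$ based on $n$ censored observations such that*
$$P(\phi_n\in A)\ge P(\psi_n\in A)-o(1),$$
*uniformly in $p$, the law of $(T,\boldsymbol U)$, and sets $A$ of at most $K$ actions. The rule $\phi_n$ depends only on $\psi_n,K,\epsilon,\sigma_1,\gamma_n,\tau$ and a positive lower bound for $G(\tau)$.*

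No condition is placed on the law of $\boldsymbol U$. For a test, taking each of its two actions as $A$ shows that the rejection probabilities differ by $o(1)$. Unlike Theorem 2, this is an existence result, obtained from a minimax argument.

## Chapter 3. Maximal association and stepwise selection

Write $\theta_0=\max_j|\mu_j|$ for the maximal absolute marginal slope.

**Testing.** Let $\psi_n$ reject when $\max_j|W_j|$ exceeds its exact upper $\alpha$ point at $\mu=0$. Under the conditions of Theorem 2(b), the transferred test of $\theta_0=0$ has size tending to $\alpha$ and asymptotically the Gaussian power, for every growth rate of $p$. The same theorem transfers any Gaussian test of the non-regular hypothesis $\theta_0\le a$. Ties among the maximizing predictors need no special treatment.

**Selection.** Let $\psi_n$ be forward stepwise selection, or any other selection method, computed from $(W,R)$. Its actions are the $2^p$ subsets of predictors. Under the conditions of Theorem 2(a), the transferred rule misses the active set with at most four times the Gaussian probability, plus $o(1)$.

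**Intervals.** The following example illustrates how a sharp Gaussian constant carries over.

**Corollary 1.** *Let $R=I_p$, let the predictors be uniformly bounded, and suppose that $p\to\infty$ and $\log p=o(n)$. Put $\ell_n=\sigma\sqrt{2\log p/n}$. For each $\epsilon\in(0,1)$, there are intervals of length $(1+\epsilon)\ell_n$ that cover $\theta_0$ with probability tending to one, uniformly under (A1)–(A3). No intervals of length $(1-\epsilon)\ell_n$ do so uniformly over the laws (1.5) with at most one nonzero coefficient, of size at most $\ell_n$.*

## Chapter 4. Competing methods

### 1 Normal approximation approaches

ARTS is justified for fixed $p$, and the stabilized estimator of Huang et al. (2023) for $\log p=o(n^{1/4})$. General bootstrap approximations for maxima cover $(\log p)^5=o(n)$ under light tails (Chernozhukov et al. (2022)). These methods are computationally practical and need neither a known $R$ nor (A2). Theorem 2 needs both, but it covers every Gaussian test and every $p$.

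Asymptotic equivalence transfers all decision problems with bounded loss. It requires restrictions on dimension or smoothness and can fail without them (Le Cam (1986), Nussbaum (1996), Brown and Zhang (1998)). We instead bound the number of correct answers and allow a small increase in sample size. This is related to the $k$-decision deficiencies of Torgersen (1991). Kunisky (2025) proved a universality result for low-degree testing against a simple null under coordinatewise noise.

### 2 Moment approaches

Catoni (2012) and Lugosi and Mendelson (2019) attain Gaussian-type accuracy for the mean itself under finite variance. Unbiased estimation of polynomial approximations is central to Cai and Low (2011) and Wu and Yang (2016). The closest constructions to (1.2) that we know are the higher-order estimators of Zhou et al. (2021) and Koltchinskii and Li (2023), which expand a target functional. We expand the mean function of an arbitrary Gaussian procedure, and this gives an exact comparison of risks.

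The correspondence between Wiener and Poisson chaos used in Theorem 1(a) is classical. Part (c) adapts the invariance principle and truncation step of Mossel et al. (2010), also used for rounding by Raghavendra (2008). The $\ell_q$ functional in the proofs of Theorems 3 and 4 is the one underlying the conditional entropy of Arimoto (1977). Exchanging observations one at a time follows Lindeberg's method and the comparison of channels in Körner and Marton (1977).

## Conclusion

Under a second-moment bound, estimators and consistent decisions for a Gaussian mean have counterparts for iid data in every dimension. Under a fourth-moment bound, so do entire power functions. For weak effects in model (1), this reduces marginal screening under independent censoring to a Gaussian problem with an optimal noise level.

We have not shown that the ARTS statistic itself is valid for large $p$. The expansion of (1.2) has $2^N$ terms, and we give no efficient algorithm or numerical study. Censoring that depends on the predictors in an unknown way is not covered.

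## Supplementary Materials

### Properties of the synthetic response

**Lemma 1.** *Under (1.5), $E[T\mid\boldsymbol U]=E_FT+\boldsymbol\beta^T\boldsymbol U$. The likelihood ratio of $(X,\delta,\boldsymbol U)$ relative to $\boldsymbol\beta=0$ is $1+\sigma^{-2}\boldsymbol\beta^T\boldsymbol U\,e(X,\delta)$.*

*Proof.* Since $m$ is nondecreasing with values in $[0,\tau]$, we have $|e|\le2\tau/G(\tau)$. Averaging (1.3) over $C$ gives $E[e\mid T]=T-E_FT$. In particular, $\sigma^2>0$.

Put $S(t)=P_F(T>t)$ and $s(t)=e(t,1)$. The product rule applied to $S(t)m(t)=\int_{(t,\tau]}x\,F(dx)$ gives $\{t-m(t)\}\,dF=-S(t-)\,dm$. By Fubini's theorem,
$$E_F[s(T)1(T>c)]=\int_{(c,\tau]}\frac{t-m(t)}{G(t)}dF+\int_{(c,\tau]}\frac{S(t-)}{G(t)}dm+S(c)\int_{[0,c]}\frac{dm}{G}=S(c)e(c,0).$$
The same calculation with $c=0-$ gives $E_Fs(T)=0$. Hence (1.5), when nonnegative, is a probability law with marginal $P_U$.

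The display also shows that $E[s(T)\mid X,\delta]=e(X,\delta)$ when $\boldsymbol\beta=0$, which gives the likelihood ratio. Finally, $E_F[Ts(T)]=E[e\,s(T)]=\sigma^2$, which gives the conditional mean. □

**Lemma 2.** *Assume (A1) and (A2), and compute $\hat e$ from a pilot sample containing a fixed positive fraction of the subjects. Let $E'$ denote expectation for a new subject given the pilot. Then $\sup|\hat e|\le4\tau/G(\tau)$ with probability tending to one. Moreover, uniformly in $\boldsymbol u$ and in the underlying law,*
$$E'[\hat e^2\mid\boldsymbol u]=\sigma^2+o_p(1),\qquad E'[\hat e\mid\boldsymbol u]=O_p(\gamma_n+n^{-1/2}),$$
$$E'[\hat e\mid\boldsymbol u]=E[T\mid\boldsymbol u]+\hat c+b(\boldsymbol u),\qquad\|b\|_\infty=O_p(\gamma_nn^{-1/2}),$$
*where $\hat c$ does not depend on $\boldsymbol u$.*

*Proof.* Bitouzé et al. (1999) bound the error of a Kaplan–Meier estimator from $k$ observations, weighted by the survival function of the variable that censors it. Its supremum exceeds $x/\sqrt k$ with probability at most $2.5e^{-2x^2+cx}$, for an absolute constant $c$.

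Both survival functions are bounded below on $[0,\tau)$, and $T$ and $C$ have no ties there. Take $\hat G$ left-continuous and place the remaining mass of $\hat F$ at $\tau$. On $[0,\tau]$ we obtain
$$\|G/\hat G-1\|_\infty=O_p(n^{-1/2}),\qquad\|\hat F-F\|_\infty=O_p(\gamma_n+n^{-1/2}).$$
The second rate also holds for $\hat m-m$, including at $0-$, because $m(t)=t+\int_t^\tau S(x)\,dx/S(t)$.

The function $\hat m$ is nondecreasing with values in $[0,\tau]$, which bounds $\hat e$. Integration by parts gives $\sup|\hat e-e|=o_p(1)$, and the second-moment claim follows from (A2).

Averaging over $C$ gives
$$E'[\hat e\mid T=t,\boldsymbol U]=t-\hat m(0-)+r(t),\qquad\|r\|_\infty\le2\tau\|G/\hat G-1\|_\infty .$$
Take $\hat c=\int r\,dF-\hat m(0-)$ and $b(\boldsymbol u)=E'[r(T)\mid\boldsymbol u]-\int r\,dF$. Condition (A2) gives $\|b\|_\infty\le2\gamma_n\|r\|_\infty$ and $|E[T\mid\boldsymbol u]-E_FT|\le\tau\gamma_n$. The remaining claims follow. □

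### Proof for Theorem 1

By (1.1), $Z$ lies in the range of $\Sigma$. Restricting to that range and changing coordinates, we may assume $\Sigma=I$. Then $M=EZZ^T\preceq I$ and $|\mu|\le1$. Tensor norms below are Hilbert–Schmidt norms.

We use two expansions. First, $H$ extends to an entire function, and Parseval's identity for Hermite polynomials gives
$$\sum_{k\ge0}\frac{\|\nabla^kH(x)\|^2}{k!\,n^k}=E_x|\psi(W)|^2\quad\text{for every }x. \tag{S.1}$$

Second, let $f$ be a square-integrable function of a Poisson process with intensity $\nu$. Let $D_zf$ be its change when a point $z$ is added, and $D^kf$ the iterated difference. Last and Penrose (2011) show that
$$f=\sum_{k\ge0}I_k(ED^kf)/k!\quad\text{in }L^2. \tag{S.2}$$
The multiple compensated integrals $I_k$ of different orders are orthogonal, and $E|I_k(g)|^2=k!\int|g|^2d\nu^k$ for symmetric $g$.

Give each $Z_i$ an independent uniform mark in $[0,1]$. We apply (S.2) to the marked points, so that $\nu=\lambda P_Z\otimes\mathrm{Unif}[0,1]$.

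**Lemma 3.** *Put $A_k=\nabla^kH(\mu)$, viewed as a multilinear form. Then*
$$\psi^\sharp=\sum_{k\ge0}\frac{I_k(A_k)}{k!\,\lambda^k},$$
*and the $k$th term has second moment at most $a_k=\|A_k\|^2/(k!\lambda^k)$.*

*Proof.* For any tensor $A$ of order $k$,
$$E|A[Z_1,\ldots,Z_k]|^2=\langle A,M^{\otimes k}A\rangle\le\|A\|^2 .$$
This gives the second-moment bound.

Let $H_j$ be the homogeneous term of degree $j$ in the Taylor series of $H$ at zero. Then $\psi^\sharp=\sum_jf_j$, where
$$f_j=\lambda^{-j}\sum_{i_1<\cdots<i_j\le N}\nabla^jH(0)[Z_{i_1},\ldots,Z_{i_j}].$$
Each $f_j$ is square-integrable, and $Ef_j=H_j(\mu)$ because $E\binom Nj=\lambda^j/j!$. The difference $D^k_{z_1,\ldots,z_k}f_j$ is $\lambda^{-k}$ times the corresponding statistic for $\partial_{z_1}\cdots\partial_{z_k}H_j$. Therefore $ED^kf_j=\lambda^{-k}\nabla^kH_j(\mu)$.

Let $c=E_0|\psi(W)|^2$. Since $|\mu|\le1$, (S.1) gives $\|\nabla^kH_j(\mu)\|^2\le c\,j!\,n^j/\{(j-k)!\}^2$. Thus, for every $t>0$,
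$$E|f_j|^2\le c\sum_{k=0}^j\binom jk\Big(\frac n\lambda\Big)^k\frac{n^{j-k}}{(j-k)!}\le c\,e^{tn}\Big(\frac n\lambda+\frac1t\Big)^j.$$
For large $t$ this decreases geometrically in $j$, so $\sum_jf_j$ converges in $L^2$. We may therefore sum the components of order $k$ over $j$, and $\sum_j\nabla^kH_j(\mu)=A_k$. □

*Part (a).* The constant term in Lemma 3 is $H(\mu)$. The total variance is at most
$$\sum_{k\ge1}a_k\le\frac n\lambda\sum_{k\ge1}\frac{\|A_k\|^2}{k!\,n^k}.$$
Now apply (S.1) at $x=\mu$.

*Part (b).* The map $\psi\mapsto\psi^\sharp$ is linear and fixes constants, so $\sum_a\psi_a^\sharp=1$ and $\psi^\sharp_{\hat a}>0$. Put $\chi=\sum_{a\notin A}\psi_a$. If $\hat a\notin A$, then
$$1\le K\psi^\sharp_{\hat a}+\chi^\sharp\le(K^2+1)^{1/2}\Big\{\sum_{a\notin A}(\psi_a^\sharp)^2+(\chi^\sharp)^2\Big\}^{1/2}.$$
By (a), the expression in braces has expectation at most $E_\mu[\sum_{a\notin A}\psi_a^2+\chi^2]\le2E_\mu\chi$. Markov's inequality gives the result.

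For part (c) we need a moment inequality that is free of the dimension.

**Lemma 4.** *Let $\xi_1,\ldots,\xi_B$ be independent centered vectors with $E(v^T\xi_b)^4\le\kappa'|v|^4$ for all $v$. For any real multilinear forms $C_J$, $J\subseteq\{1,\ldots,B\}$,*
$$\Big\|\sum_JC_J[(\xi_b)_{b\in J}]\Big\|_4^2\le\sum_J(4\sqrt{\kappa'})^{|J|}\|C_J\|^2 .$$

*Proof.* Write the sum as $Q_0+Q_1^T\xi_B$, where $Q_0$ and $Q_1$ do not involve $\xi_B$. Let $x=\|Q_0\|_4$ and $y=\|Q_1^T\xi_B\|_4$. In the fourth power, the term linear in $\xi_B$ has mean zero. By Hölder's inequality, the fourth moment is at most
$$x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2.$$
Also,
$$y^2\le\sqrt{\kappa'}\,\Big\|\sum_lQ_{1,l}^2\Big\|_2\le\sqrt{\kappa'}\sum_l\|Q_{1,l}\|_4^2 .$$
Induction on $B$, applied to $Q_0$ and to each coordinate $Q_{1,l}$, completes the proof. □

*Part (c).* Let $d(x)$ be the distance from $x$ to $[0,1]$. By (a), it suffices to bound $Ed(\psi^\sharp)$. We may assume that $\lambda$ is large, since the claim is otherwise trivial. Put $\rho=1/(1+\epsilon)$. By (S.1), $\sum_k\rho^{-k}a_k\le1$.

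*Step 1: a multilinear approximation.* Split $[0,1]$ into $B=\lfloor\lambda\rfloor$ equal blocks, and set
$$V_b=\lambda^{-1}\sum_{i:\text{ mark in block }b}Z_i-\mu/B .$$
These vectors are independent and centered, with covariance $M/(\lambda B)$. For an integer $D\ge1$, define
$$Q(V)=\sum_{k=0}^D\ \sum_{b_1<\cdots<b_k}A_k[V_{b_1},\ldots,V_{b_k}].$$
Multiple integrals factor over disjoint sets. Hence the $k$th term of $Q(V)$ is the $k$th term in Lemma 3, with its kernel restricted to marks in distinct blocks. The omitted marks have measure at most $\binom k2/B$, so
$$E|\psi^\sharp-Q(V)|^2\le\Delta_1:=\rho^D+D^2/B. \tag{S.3}$$

*Step 2: a Gaussian counterpart in $[0,1]$.* Let $\Gamma(\cdot)$ be Brownian motion on $[0,1]$ with covariance $M/\lambda$ at time one, and let $V_b'$ be its block increments. Let $\Gamma'\sim N(0,I/n-M/\lambda)$ be independent of it. This covariance is positive definite because $\lambda>n$. Then
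$$\psi^\circ=E[\psi(\mu+\Gamma(1)+\Gamma')\mid\Gamma]\in[0,1]$$
is a smooth function of $\Gamma(1)$ whose $k$th derivative has expectation $A_k$. Its Wiener chaos expansion is therefore
$$\psi^\circ=\sum_k\int_{t_1<\cdots<t_k}A_k[d\Gamma(t_1),\ldots,d\Gamma(t_k)].$$
The $k$th term has second moment at most $a_k$, and the argument for (S.3) gives
$$Ed(Q(V'))^2\le E|\psi^\circ-Q(V')|^2\le\Delta_1. \tag{S.4}$$

*Step 3: replacement.* Let $g(y)=y^3$ on $[0,1]$ and $g(y)=3y^2-3y+1$ for $y\ge1$. This function is convex and increasing, and $g(y)\le3y^2$. The function $g\circ d$ has a second derivative with Lipschitz constant 6.

The fourth moment of a centered compound Poisson sum gives
$$E(\sqrt{\lambda B}\,v^TV_b)^4=\frac B\lambda E(v^TZ)^4+3(v^TMv)^2\le(\kappa+3)|v|^4 .$$
The same bound holds for $V_b'$. Put $L=4\sqrt{\kappa+3}$. For any mixture of $V$ and $V'$ arguments, let $R_b$ be the sum of the terms of $Q$ that involve block $b$. Lemma 4 gives
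$$\|R_b\|_4^2\le\sum_{k=1}^DL^k\binom{B-1}{k-1}\frac{\|A_k\|^2}{(\lambda B)^k}\le\sum_{k=1}^D\frac{kL^ka_k}{B}\le\frac{DL^D}{B}.$$

Replace $V_b$ by $V_b'$, one block at a time. The polynomial $Q$ is affine in each argument, and the two vectors have the same mean and covariance. The Taylor terms of order at most two therefore cancel in expectation, and each remainder is at most $E|R_b|^3$. Using (S.4),
$$Eg(d(Q(V)))\le\Delta_2:=3\Delta_1+2(DL^D)^{3/2}B^{-1/2}.$$

Choose $D=\lfloor\log B/(6\log L)\rfloor$. Then $L^{3D/2}\le B^{1/4}$, so $\Delta_2$ is at most a constant times a negative power of $\lambda$. The constant and the power depend only on $\epsilon$ and $\kappa$. Once $\Delta_2\le1$, Jensen's inequality and (S.3) give
$$Ed(\psi^\sharp)\le\Delta_2^{1/3}+\Delta_1^{1/2}.\qquad□$$

### Proof for Theorem 2

The probability that $N$ exceeds the number of available subjects tends to zero. We may therefore argue as if an unlimited iid sequence were available.

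Condition on the pilot. Put $\Sigma=(1+\epsilon/8)\sigma^2R$ and $n'=(1+\epsilon/8)\sigma^2/v_n$. Then $\Sigma/n'=v_nR$ and
$$\frac\lambda{n'}\ge\frac{(1-\epsilon/8)(1+\epsilon)}{1+\epsilon/8}\ge1+\frac\epsilon2 .$$
By Lemma 2, $Z=\boldsymbol U\hat e$ satisfies $E'ZZ^T\preceq\Sigma$ with probability tending to one. In part (b), the bound on $\hat e$ also gives the fourth-moment condition of Theorem 1(c), with a fixed constant. Theorem 1, with $n'$ in place of $n$, yields both conclusions with $\tilde\mu=E'Z$ in place of $\mu$.

Since $E\boldsymbol U=0$, Lemma 2 gives $\tilde\mu-\mu=E'[\boldsymbol Ub(\boldsymbol U)]$. Hence, for every $v$,
$$|v^T(\tilde\mu-\mu)|\le\|b\|_\infty(v^TRv)^{1/2}.$$
The laws $N(\tilde\mu,v_nR)$ and $N(\mu,v_nR)$ are thus within total variation $v_n^{-1/2}\|b\|_\infty=O_p(\gamma_n)$. Averaging over the pilot completes the proof. □

### Proof for Theorem 3

Two lemmas are needed, both here and for Theorem 4.

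Consider a dominated experiment $\mathcal E$ with densities $L_\vartheta$, and a finite action set. A *prior* will mean probabilities $\pi_i$ on finitely many pairs $(\vartheta_i,A_i)$ with $1\le|A_i|\le K$. Put
$$x_a(L)=\sum_i\pi_i1(a\in A_i)L_{\vartheta_i},\qquad J_q(\mathcal E)=\int\|x(L)\|_q ,$$
where the integral is with respect to the dominating measure. Then $J_\infty$ is the largest attainable prior probability of choosing an action in $A_i$.

**Lemma 5.** *Let $q>1$, and suppose that $J_q(\mathcal E')\le J_q(\mathcal E)$ for every prior. For each rule $\phi$ in $\mathcal E'$ there is a rule $\psi$ in $\mathcal E$ such that*
$$P_\vartheta(\psi\in A)\ge P'_\vartheta(\phi\in A)-K/q\quad\text{for all }\vartheta\text{ and }|A|\le K .$$

*Proof.* We have
$$\|x\|_\infty\le\|x\|_q\le\|x\|_1^{1/q}\|x\|_\infty^{1-1/q}\le\|x\|_\infty+\|x\|_1/q,$$
and $\int\|x\|_1\le K$. Hence $J_\infty(\mathcal E)\ge J_\infty(\mathcal E')-K/q$. For each prior, some rule therefore satisfies the desired inequality on average.

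The rules in $\mathcal E$ form a weak-star compact convex set, on which the probabilities are continuous and affine. The minimax theorem gives a single rule that works for all pairs. □

**Lemma 6.** *Fix $q>1$. Let $x\ne0$ have nonnegative entries, and put $w_a=x_a^q/\|x\|_q^q$. As $\eta=\max_a|y_a|\to0$,*
$$\frac{\|(x_a(1+y_a))_a\|_q}{\|x\|_q}=1+E_wy+\frac{q-1}2\mathrm{Var}_w(y)\{1+O(\eta)\},$$
*where the implied constant depends only on $q$.*

*Proof.* Put $z_a=1+sy_a$ and $f(s)=(\sum_aw_az_a^q)^{1/q}$. Then $f(0)=1$ and $f'(0)=E_wy$. Differentiating twice and using $z_ay_b-z_by_a=y_b-y_a$ gives
$$f''(s)=\frac{q-1}2f(s)^{1-2q}\sum_{a,b}w_aw_b(z_az_b)^{q-2}(y_a-y_b)^2 .$$
For $s\in[0,1]$, both $f(s)$ and all the $z_a$ lie in $[1-\eta,1+\eta]$. Thus $f''(s)=(q-1)\mathrm{Var}_w(y)\{1+O(\eta)\}$, and Taylor's formula gives the result. □

We now prove the theorem. Fix $q$ and a prior with parameters in $\mathcal B_n$. Let $P_0$ be the law of one censored observation $O$ at $\boldsymbol\beta=0$. By Lemma 1, its likelihood ratio at $\boldsymbol\beta$ is $1+h_{\boldsymbol\beta}$, where
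$$\|h_{\boldsymbol\beta}\|_\infty=O(\eta_n),\qquad P_0h_{\boldsymbol\beta}=0,\qquad P_0(h_{\boldsymbol\beta}h_{\boldsymbol\beta'})=\boldsymbol\beta^TR\boldsymbol\beta'/\sigma^2 .$$

Consider a Poisson number of censored observations, with mean $s$, together with an independent $W\sim N(R\boldsymbol\beta,\sigma^2R/t)$. Under $\boldsymbol\beta=0$, the likelihood ratios have the joint law of
$$L_{\boldsymbol\beta}=\prod_{i\le N_s}\{1+h_{\boldsymbol\beta}(O_i)\}\,\exp\{\Gamma_{\boldsymbol\beta}(t)-tP_0h_{\boldsymbol\beta}^2/2\},$$
where $\Gamma$ is Brownian motion with covariance kernel $P_0(h_{\boldsymbol\beta}h_{\boldsymbol\beta'})$.

Write $\Phi(L)=\|x(L)\|_q$ and $\Lambda(s,t)=E\Phi(L)$. Only finitely many coordinates of $L$ are involved. The function $\Phi$ is smooth for positive $L$, and its first two derivatives in $\log L$ are bounded by a multiple of $\Phi$. The Poisson and Brownian generators therefore give the continuous derivatives
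$$\partial_s\Lambda=E\int\big[\Phi\{L(1+h(o))\}-\Phi(L)\big]P_0(do),$$
$$\partial_t\Lambda=\frac12E\int\nabla^2\Phi(L)[Lh(o),Lh(o)]\,P_0(do),$$
with products taken coordinatewise.

We can write $x_a\{L(1+h(o))\}=x_a(L)\{1+y_a(o)\}$, where $y_a$ is a weighted average of the $h_{\boldsymbol\beta}$. It has $P_0$-mean zero and is $O(\eta_n)$. Lemma 6 and its proof give
$$\partial_t\Lambda=\frac{q-1}2E\Big[\Phi(L)\int\mathrm{Var}_w(y(o))\,P_0(do)\Big]\ge0,\qquad\partial_s\Lambda\le(1+c\eta_n)\,\partial_t\Lambda,$$
where $c$ does not depend on the prior or on $p$.

Take $s=(1+\epsilon/2)n$. For large $n$, $\sigma^2/v_n\ge(1+\epsilon)n\ge(1+c\eta_n)s$. Thus $\Lambda$ is nondecreasing along the segment from $(s,0)$ to $(0,\sigma^2/v_n)$. Its values at these endpoints are $J_q$ for the Poisson sample and for (1.4), respectively.

The Poisson sample contains at least $n$ observations with probability tending to one, so $\phi_n$ can be run on it. Lemma 5 gives the assertion with error $K/q+o(1)$. Let $q\to\infty$ sufficiently slowly. □

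### Proof for Theorem 4

Use $n-n_1$ subjects as the pilot. Condition on the pilot and on the predictors of the other subjects. Put $v=\sigma_1^2/(1+\epsilon/2)$, so that $\sigma^2<v<\sigma_1^2$. Round each $\hat e(X_i,\delta_i)$ randomly and without bias to a fixed, sufficiently fine finite grid.

By Lemma 2, there is a deterministic $\eta_n=o(n^{-1/4})$ such that the following holds with probability tending to one. The rounded responses are independent, have second moments at most $v$, and have means
$$\theta_i=E[T\mid\boldsymbol U_i]+\hat c+b(\boldsymbol U_i),\qquad|\theta_i|\le\eta_n .$$
Let $\mathcal E$ be the experiment indexed by all $n_1$-tuples of laws on the grid that satisfy these two moment bounds.

On the same parameter set, define $\mathcal E'$ as follows. Its observations are independent, and the $i$th has density $1+\theta_i\zeta(\xi)$ relative to the standard normal law, where $\zeta(\xi)=\xi1(|\xi|\le\log n)/\sigma_1$. For standard normal $\xi$,
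$$E(e^{a\xi-a^2/2}-1-a\xi)^2=e^{a^2}-1-a^2 .$$
The squared Hellinger distance of the $i$th law from $N(\theta_i/\sigma_1,1)$ is therefore $O(\eta_n^4)+o(1/n)$. After rescaling, $\mathcal E'$ is uniformly within total variation $o(1)$ of independent normal observations with means $\theta_i$ and variance $\sigma_1^2$.

Fix $q$ and a prior. We show that $J_q(\mathcal E')\le J_q(\mathcal E)$ for large $n$ by exchanging one observation at a time. Hold all observations except the $i$th fixed. They determine a vector $x$, which we may assume nonzero, and weights $w$ as in Lemma 6. For each action with $x_a>0$, they also determine a mixture $p_a$ of the possible laws of the $i$th rounded response. Its second moment is at most $v$, and its mean $\bar\theta_a$ satisfies $|\bar\theta_a|\le\eta_n$. Put $V=\mathrm{Var}_w(\bar\theta)$.

If the $i$th observation comes from $\mathcal E'$, Lemma 6 shows that including it and integrating multiplies $\|x\|_q$ by at most
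$$1+\frac{(q-1)V}{2\sigma_1^2}\{1+o(1)\}. \tag{S.5}$$

If it comes from $\mathcal E$, the factor is $\sum_y\{\sum_aw_ap_a(y)^q\}^{1/q}$. To bound this below, let $q'=q/(q-1)$ and set
$$d_a=\frac{(q-1)(\bar\theta_a-E_w\bar\theta)}{v},\qquad g_a(y)=\frac{1+d_ay}{\{\sum_bw_b(1+d_by)^{q'}\}^{1/q'}} .$$
Lemma 6 with exponent $q'$, together with $(q'-1)(q-1)=1$, gives
$$g_a(y)\ge1+d_ay-\frac{(q-1)Vy^2}{2v^2}\{1+o(1)\}.$$
By Hölder's inequality, the factor for $\mathcal E$ is at least
$$\sum_aw_a\sum_yp_a(y)g_a(y)\ge1+\frac{(q-1)V}{v}-\frac{(q-1)V}{2v}\{1+o(1)\}. \tag{S.6}$$

The $o(1)$ terms are uniform in the prior and in the other observations. Since $v<\sigma_1^2$, (S.6) is at least (S.5) for large $n$. This proves the comparison.

Lemma 5 now transfers $\psi_n$ to $\mathcal E$ with error $K/q+o(1)$, for each value of the predictors. The rules that achieve this form a nonempty compact convex subset of a finite-dimensional space. By continuity in the parameter, this subset is specified by countably many linear inequalities whose bounds are measurable in the predictors. Its element of minimum norm is thus a measurable choice.

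Finally, $\psi_n$ is unaffected by $\hat c$, and $\sum_ib(\boldsymbol U_i)^2=o_p(1)$. Replacing the normal means $\theta_i$ by $E[T\mid\boldsymbol U_i]$ therefore changes its action law by $o_p(1)$ in total variation. Average over the pilot and the predictors, and let $q\to\infty$ sufficiently slowly. □

### Proof for Corollary 1

For a small $\epsilon'>0$, take $v_n=(1+\epsilon')\sigma^2/n$ and $u=\sqrt{2v_n\log p}$. Let the Gaussian rule round $\min(\max_j|W_j|,\tau)$ down to a multiple of $\epsilon'u$. Since $\theta_0\le\tau$, Gaussian tail bounds show that its action lies in
$$[\theta_0-2\epsilon'u,\ \theta_0+(1+\epsilon')u]$$
with probability tending to one, uniformly in $\mu$. This interval contains at most $4+1/\epsilon'$ actions. By Theorem 2(a), the interval $[\hat a-(1+\epsilon')u,\ \hat a+2\epsilon'u]$ covers $\theta_0$ with probability tending to one. Its length is at most $(1+\epsilon)\ell_n$ when $\epsilon'$ is small.

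Conversely, intervals of length $(1-\epsilon)\ell_n$ with the stated coverage would give a uniformly consistent test of $\boldsymbol\beta=0$ against a single coefficient equal to $(1-\epsilon/2)\ell_n$. The predictors are bounded and $\ell_n\to0$, so Theorem 3 applies with $v_n=(1-\epsilon')\sigma^2/n$. For small $\epsilon'$, it would give a uniformly consistent test for one mean of size $c\sqrt{2\log p}$, with $c<1$, at an unknown position among $p$ independent standard normal variables. No such test exists (Ingster and Suslina (2003), Chapter 8). □
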